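\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large\bf Gap Probabilities of Non-Hermitian Symplectic Ensembles\\
without Rotational Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of complex eigenvalues in a disc for non-Hermitian random
matrix ensembles with symplectic symmetry ($\beta=4$). Its generating function
is a product over the Fredholm eigenvalues of an operator that is not
self-adjoint. We prove that these are real and lie in $[0,1]$ for every matrix
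size $N$, every weight function with sufficiently many moments, and every disc
centred on the real axis. The count is therefore distributed as a sum of
independent Bernoulli variables, and each individual ordered modulus as an order
statistic of $N$ independent radii. For $N\geq2$ there is a converse. Among sets
symmetric about the real axis, and up to null sets, these discs, their exteriors
and the half-planes with vertical boundary are the only non-trivial ones whose
Fredholm eigenvalues are real for all weights.

For the Gaussian chiral ensembles with index $\nu$ and discs around the origin
we then relate $\beta=4$ to $\beta=2$ at every intermediate non-Hermiticity. We
give an exact formula for both generating functions. We also show that the
$\beta=2$ count, with the same weight and $2N$ eigenvalues, can be coupled to
the sum of two independent $\beta=4$ counts so that they differ by at most
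$\nu+3$. This extends the rule of skipping every second Fredholm eigenvalue,
found by Akemann, Phillips and Shifrin at maximal non-Hermiticity, up to an
explicit error.
\end{abstract}

\section{Introduction}\label{intro}

The probability that a disc contains exactly $k$ eigenvalues is one of the basic
quantities of non-Hermitian Random Matrix Theory \cite{Gin,Mehta,BF}. For
complex matrices ($\beta=2$) its generating function is a Fredholm determinant
$\prod_j(1-\xi\la_j^{(2)})$ of a self-adjoint operator. The Fredholm eigenvalues
$\la_j^{(2)}$ lie in $[0,1]$, and so the count is a sum of independent Bernoulli
variables, whatever the weight function \cite{HKPV}. The central and local limit
theorems of \cite{CL,Sosh,FL} follow from this single fact.

For quaternion real matrices ($\beta=4$) Akemann, Phillips and Shifrin
\cite{APS} derived a product $\prod_j(1-\xi\la_j^{(4)})$ for a general weight.
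The operator behind it is not self-adjoint, and their derivation does not locate
the $\la_j^{(4)}$ in the complex plane. For rotationally invariant weights they
showed that
\be
\la_j^{(4)}=\la_{2j+1}^{(2)}\ ,
\label{skip}
\ee
which generalises a result for the Ginibre ensembles \cite{Mehta}. They asked
how the two symmetry classes are related at intermediate non-Hermiticity. As a
possible answer they suggested a linear combination of the products over even
and over odd Fredholm eigenvalues, with coefficients depending on the
non-Hermiticity parameter.

The rotationally invariant case, in which the moduli of the eigenvalues are
independent \cite{Kostlan,Rider}, is by now understood in great detail, see e.g.
\cite{Charlier,BP,ABES}. Much less is known about Pfaffian processes without
this symmetry. Kargin \cite{Kargin} proved a central limit theorem under the
hypothesis that the Fredholm eigenvalues lie in $[0,1]$, and found numerical
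evidence for it in the circular and Hermitian Gaussian symplectic ensembles. The
same obstacle is discussed by Forrester and Lebowitz \cite{FL}. The work closest
to ours is the recent preprint \cite{line} on interval counts in one-dimensional
$\beta$-ensembles. It shows for all $\beta>0$ that the zeros of the generating
function are real, simple, interlacing and monotone in the endpoint. We do not
use that result, and we know of no counterpart for symplectic ensembles in the
plane.

Our first aim is to settle the planar problem for a general weight, subject only
to a moment condition. We prove that the $\beta=4$ Fredholm eigenvalues of a disc
centred on the real axis are real, and increase from 0 to 1 with the radius
(Theorem \ref{main}). As far as the gap probabilities and the distributions of
individual moduli are concerned, the independence of the radii thus survives the
loss of rotational invariance. This covers the elliptic Ginibre and chiral
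ensembles at any non-Hermiticity, as well as non-Gaussian weights. In contrast
to $\beta=2$ the shape of the set is essential, and we determine all sets,
symmetric about the real axis, whose Fredholm eigenvalues are real for every
weight (Theorem \ref{converse}).

Our second aim is to answer the question of \cite{APS} for the Gaussian chiral
ensembles, which were introduced in \cite{Osborn,A05} to describe gauge theories
with a chemical potential. At intermediate non-Hermiticity the generating
function is indeed a linear combination of products with radius-independent
coefficients. It runs over all products of the eigenvalues of \cite{APS} that
omit the zeroth factor and contain no two neighbouring factors (Theorem
\ref{mixture}). Eq. (\ref{skip}) itself is no longer exact, but the
corresponding product formula holds up to an explicit error (Theorem
\ref{compare}). For fixed $\xi<1$ this error is bounded independently of the
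matrix size, the radius and the non-Hermiticity. We do not obtain the analogous
comparison for the elliptic Ginibre ensembles.

Section \ref{Def} fixes the notation. General weights are treated in Section
\ref{general} and the chiral ensembles in Section \ref{chiral}, each beginning
with a statement of results. Section \ref{conc} lists open questions, and two
facts about lattice ensembles are proved in the appendices.

\section{Definitions}\label{Def}

\subsection{General weights}

Fix $N\geq1$. By a \emph{weight} we mean a measurable function $w\geq0$ on
$\mathbb{C}$ with $w(\bar z)=w(z)$, such that
\be
d\omega(z)\equiv|z-\bar z|^2w(z)\,d^2z\qquad\mbox{satisfies}\qquad
0<\int(1+|z|^2)^{2N-2}\,d\omega(z)<\infty\ .
\label{weight}
\ee
For a signed measure $\sigma$ with the same moments we put $Z_0[\sigma]=1$ and
\be
Z_N[\sigma]\equiv\frac1{N!}\int\prod_{j<k}s(z_j,z_k)^2\prod_{j=1}^Nd\sigma(z_j)\ ,
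\qquad s(z,u)\equiv|z-u|\,|z-\bar u|\ .
\label{Zdef}
\ee
The $\beta=4$ ensemble is the probability law of $z_1,\ldots,z_N$ obtained by
normalising the integrand of $Z_N[\omega]$. Each $z_j$ represents a complex
conjugate pair of eigenvalues. For example, the elliptic Ginibre ensemble has
$w(z)=\exp[-N(|z|^2-\tau\operatorname{Re}z^2)/(1-\tau^2)]$ with $0\leq\tau<1$
\cite{Kanzieper}.

\subsection{Chiral ensembles}

The Gaussian chiral ensemble at $\beta=4$ depends on an integer $\nu\geq0$ and
on a non-Hermiticity parameter $\mu\in(0,1]$ \cite{A05,APS}. If $\tilde z_j$ are
its non-zero eigenvalues, then the variables
$z_j=N(1+\mu^2)\tilde z_j^2/(4\mu^2)$ form an ensemble of the above type with
\be
w_{ch}(z)=|z|^{2\nu}K_{2\nu}(2|z|)\,e^{\tau(z+\bar z)}\ ,\qquad
\tau=\frac{1-\mu^2}{1+\mu^2}\ .
\label{wch}
\ee
This change of variables preserves the family of discs around the origin, and we
use it throughout. Maximal non-Hermiticity is $\tau=0$, and the Hermitian limit
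is $\tau\to1$.

As in \cite{APS} we compare with the $\beta=2$ ensemble with the \emph{same}
weight and $2N$ eigenvalues. Its density is proportional to
$\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^{2N}w_{ch}(z_j)$. Up to a scale this is the
ensemble of \cite{Osborn} with index $2\nu$.

\subsection{Gap probabilities and Fredholm eigenvalues}

Let $D$ be a Borel set, symmetric about the real axis, and let $X^{(\beta)}$ be
the number of $z_j$ in $D$. The $k$-th gap probability is
$E_k^{(\beta)}(D)=\mathbb{P}(X^{(\beta)}=k)$. The generating function is a
polynomial in $\xi$ with constant term 1, and we factorise it as
\be
E^{(\beta)}(D;\xi)\equiv\Ex\big[(1-\xi)^{X^{(\beta)}}\big]
=\prod_{j}\big(1-\xi\la_j^{(\beta)}\big)\ .
\label{gen}
\ee
Here $0\leq j<N$ for $\beta=4$, and $0\leq j<2N$ for $\beta=2$. We take eq.
(\ref{gen}) as the definition of the Fredholm eigenvalues. The equivalent
integral equations are given in \cite{APS}. Real Fredholm eigenvalues are
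labelled in decreasing order. For the disc $D=\{|z|<r\}$ we write
$E_k^{(\beta)}(r)$, $E^{(\beta)}(r;\xi)$ and $\la_j^{(\beta)}(r)$.

\section{Results for general weights at $\beta=4$}\label{general}

In this section we drop the superscript $(4)$.

\subsection{Statement of results}

\begin{theorem}\label{main}
Let $N\geq1$ and let $w$ be any weight satisfying eq. (\ref{weight}).

i) If the disc $|z|<r$ and its complement both have positive $\omega$-mass, then
the Fredholm eigenvalues are real and
\be
1>\la_0(r)>\la_1(r)>\cdots>\la_{N-1}(r)>0\ .
\ee
For every $\zeta$ with $|\zeta|=r$ they are strictly interlaced by the Fredholm
eigenvalues of the same disc in the ensemble of size $N-1$ with weight
$s(z,\zeta)^2w(z)$.

ii) Each $\la_j(r)$ is a continuous probability distribution function on
$[0,\infty)$. Let $R_0,\ldots,R_{N-1}$ be independent random variables with
these distribution functions. For each $r$ the number of eigenvalues in $|z|<r$
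has the law of $\#\{j:R_j<r\}$. For each $k$ the $k$-th smallest of the moduli
$|z_j|$ has the law of the $k$-th smallest of the $R_j$.
\end{theorem}

The ensemble of size $N-1$ in {\it i)} describes the remaining eigenvalues when
one is held at $\zeta$. Part {\it ii)} concerns one radius or one index $k$ at a
time, and makes no claim about joint laws.

By {\it ii)} the classical inequalities for sums of independent Bernoulli
variables apply to the count. Newton's inequalities, the uniform local limit
theorem (for both see \cite{Pitman}) and Bernstein's inequality read as follows.

\begin{corollary}\label{clt}
There is an absolute constant $C$ with the following property. If for some
weight, size $N$ and radius $r$ the count $X$ has mean $m$ and variance $v>0$,
then $E_k(r)^2\geq E_{k-1}(r)E_{k+1}(r)$ for all $k$, and for all $t>0$
\be
\sup_k\left|E_k(r)-\frac{e^{-(k-m)^2/(2v)}}{\sqrt{2\pi v}}\right|\leq\frac Cv\ ,
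\qquad
\mathbb{P}(|X-m|\geq t)\leq2\exp\left[-\frac{t^2}{2v+2t/3}\right].
\ee
\end{corollary}

Thus the central and local limit theorems hold along any sequence of weights,
sizes and radii for which the variance diverges, just as for $\beta=2$. The next
theorem shows how far the shape of the set can be varied.

\begin{theorem}\label{converse}
Fix $N\geq2$ and a Borel set $D$, symmetric about the real axis. The Fredholm
eigenvalues of $D$ are real for every weight if and only if, up to a set of area
zero, $D$ is empty, the whole plane, a disc with real centre, the exterior of
such a disc, or a half-plane bounded by a vertical line. In these cases they lie
in $[0,1]$.
\end{theorem}

\subsection{Two Pfaffians that cannot vanish together}

For real polynomials $f,h$ define
\be
[f,h](z)\equiv\frac{f(\bar z)h(z)-f(z)h(\bar z)}{z-\bar z}\ ,\qquad
\langle f,h\rangle_\sigma\equiv\int[f,h](z)\,d\sigma(z)\ .
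\label{skew}
\ee
The bracket is a real-valued polynomial in $z$ and $\bar z$. We recall de
Bruijn's formula \cite{dB}: for functions $A_j,B_j$ on a measure space,
\be
\Pf_{0\leq j,k<2N}\left[\int(A_jB_k-A_kB_j)\,d\sigma\right]
=\frac1{N!}\int\det\big[A_j(x_1),B_j(x_1),\ldots,A_j(x_N),B_j(x_N)\big]_{j}
\prod_{i=1}^Nd\sigma(x_i)\ .
\label{deBruijn}
\ee
With $A_j=\bar z^j$ and $B_j=(z^j-\bar z^j)/(z-\bar z)$ the determinant is the
Vandermonde determinant of $\bar z_1,z_1,\ldots,\bar z_N,z_N$ divided by
$\prod_i(z_i-\bar z_i)$. Hence, also for signed $\sigma$,
\be
Z_N[\sigma]=\Pf_{0\leq j,k<2N}\big[\langle z^j,z^k\rangle_\sigma\big]\ .
\label{ZPf}
\ee
For a point $\zeta$ on the circle $|\zeta|=r$ let
$b_\zeta(z)=z^2-2z\operatorname{Re}\zeta+r^2$, so that
$|b_\zeta(z)|=s(z,\zeta)$. The circle enters through the identity
\be
[zh,b_\zeta h](z)=|h(z)|^2\,[z,b_\zeta](z)=|h(z)|^2\,(|z|^2-r^2)\ ,
\label{key}
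\ee
which follows from $[z,z^2]=|z|^2$, $[z,z]=0$ and $[z,1]=-1$.

\begin{lemma}\label{nocommon}
Let $\sigma$ be a real signed measure such that $(|z|^2-r^2)\sigma$ is
non-negative and has infinite support. If $|\zeta|=r$, then $Z_N[\sigma]$ and
$Z_{N-1}[|b_\zeta|^2\sigma]$ are not both zero.
\end{lemma}

\begin{proof}
Let $V$ be the space of real polynomials of degree less than $2N$, and let
$K\subset V$ be the null space of the skew form $\langle\cdot,\cdot\rangle_\sigma$
on $V$. Let $W=\{b_\zeta h:\deg h<2N-2\}$, a subspace of codimension 2. If
$0\neq b_\zeta h\in W$ then $zh\in V$, and eq. (\ref{key}) gives
\be
\langle zh,b_\zeta h\rangle_\sigma=\int|h(z)|^2(|z|^2-r^2)\,d\sigma(z)>0\ .
\ee
Therefore $K\cap W=\{0\}$.

Now suppose that $Z_N[\sigma]=0$. By eq. (\ref{ZPf}) we have $K\neq\{0\}$. A
skew form has even rank, so $\dim K\geq2$, and thus $V=K\oplus W$. An element of
$W$ that is skew orthogonal to $W$ is then skew orthogonal to all of $V$, so it
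lies in $K\cap W$ and vanishes. Hence the form is non-degenerate on $W$. Its
Pfaffian in the basis $b_\zeta z^j$ equals $Z_{N-1}[|b_\zeta|^2\sigma]$, again by
eq. (\ref{ZPf}).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

{\it Part i).} We deform the weight into $N$ point masses on the circle, for
which the zeros are explicit. Lemma \ref{nocommon} prevents the zeros from
colliding on the way.

Let $D=\{|z|<r\}$ and $|\zeta|=r$. Choose distinct points
$\zeta_1,\ldots,\zeta_N$ on the open upper half of the circle, all different
from $\zeta$ and $\bar\zeta$, and numbers $0<c_1<\cdots<c_N<1$. For
$0\leq t\leq1$ and real $\la$ put
\be
\sigma_{t,\la}=t\,(\la-\one_D)\,\omega+(1-t)\sum_{j=1}^N(\la-c_j)\,\delta_{\zeta_j}\ ,
\ee
\be
P_t(\la)=Z_N[\sigma_{t,\la}]\ ,\qquad
Q_t(\la)=Z_{N-1}[|b_\zeta|^2\sigma_{t,\la}]\ .
\ee
These are real polynomials in $\la$ whose coefficients are continuous in $t$.
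The degree of $P_t$ is exactly $N$ for all $t\in[0,1]$, because its leading
coefficient is $Z_N[t\omega+(1-t)\sum_j\delta_{\zeta_j}]>0$. At $t=1$ we have
\be
P_1(\la)=Z_N[\omega]\ \Ex\prod_{j=1}^N\big(\la-\one_D(z_j)\big)
=Z_N[\omega]\prod_{j=0}^{N-1}\big(\la-\la_j(r)\big)\ .
\label{P1}
\ee
In the same way the zeros of $Q_1$ are the Fredholm eigenvalues of the ensemble
of size $N-1$ in the statement.

Let $t>0$. For $\la\geq1$ we have $\sigma_{t,\la}\geq t(1-\one_D)\omega$, and for
$\la\leq0$ we have $-\sigma_{t,\la}\geq t\one_D\omega$. By eq. (\ref{Zdef}) all
real zeros of $P_t$ therefore lie in $(0,1)$. For $0<\la<1$ the measure
$(|z|^2-r^2)\sigma_{t,\la}$ is non-negative with infinite support, since the
point masses drop out. Lemma \ref{nocommon} thus shows that
\be
\mbox{for $t>0$ the polynomials $P_t$ and $Q_t$ have no common real zero.}
\label{nozero}
\ee

Let $T$ be the set of $t\in[0,1]$ for which $P_t$ has $N$ simple real zeros,
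with $Q_t/P_t'>0$ at each of them. Clearly $T$ is open in $[0,1]$. It contains
0, because
\be
P_0(\la)=C_0\prod_{j=1}^N(\la-c_j)\ ,\qquad
Q_0(\la)=\sum_{j=1}^NC_j\prod_{i\neq j}(\la-c_i)\ ,
\ee
with positive constants $C_0,\ldots,C_N$.

To see that $T$ is closed, let $t_n\in T$ tend to $t>0$. The ordered zeros of
$P_{t_n}$ converge to the zeros of $P_t$, which are therefore real. At two
consecutive zeros of $P_{t_n}$ the polynomial $Q_{t_n}$ has opposite signs. If
these two zeros had the same limit, $Q_t$ would vanish there, contrary to
(\ref{nozero}). So the zeros of $P_t$ are simple. At each of them
$Q_t/P_t'\geq0$ by continuity, and equality is excluded by (\ref{nozero}).
Hence $t\in T$.

It follows that $1\in T$. By eq. (\ref{P1}) the $\la_j(r)$ are real, simple and
in $(0,1)$. The polynomial $Q_1$ has degree $N-1$ and changes sign between any
two consecutive ones, which proves the interlacing.

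\medskip\noindent
{\it Part ii).} The radii covered by {\it i)} form an open interval $(r_-,r_+)$.
All $\la_j(r)$ equal 0 for $r\leq r_-$. They equal 1 for $r\geq r_+$, and tend
to 1 as $r\to\infty$ if $r_+=\infty$. They are continuous on $[0,\infty)$
because the coefficients of $P_1$ are.

Write $P(\la;r)$ and $Q(\la;\zeta)$ for $P_1$ and $Q_1$. The coefficients of $P$
are absolutely continuous in $r$, and eq. (\ref{Zdef}) gives for almost every
$r$
\be
\frac{\partial}{\partial r}P(\la;r)
=-\int_{|\zeta|=r}Q(\la;\zeta)\,|\zeta-\bar\zeta|^2w(\zeta)\,|d\zeta|\ .
\ee
Simple zeros are smooth functions of the coefficients. So $\la_j$ is locally
absolutely continuous on $(r_-,r_+)$, and almost everywhere
\be
\frac{d\la_j}{dr}=\int_{|\zeta|=r}
\frac{Q(\la_j;\zeta)}{\partial_\la P(\la_j;r)}\,
|\zeta-\bar\zeta|^2w(\zeta)\,|d\zeta|\ \geq\ 0\ .
\ee
The sign holds because $1\in T$ for every choice of $\zeta$ on the circle. Thus
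$\la_j$ is a distribution function. By eq. (\ref{gen}) the count has the same
generating function as $\#\{j:R_j<r\}$. Finally, the $k$-th smallest of $N$
numbers is less than $r$ precisely when at least $k$ of them are. \qed

\subsection{Proof of Theorem \ref{converse}}

{\it Sufficiency.} Each non-trivial set in the list is mapped to the unit disc
by a M\"obius transformation $M$ with real coefficients. We have
$s(Mz,Mu)=s(z,u)|M'(z)||M'(u)|$. The points $Mz_j$ therefore form an ensemble of
the same type, with $\omega$ replaced by the image of $|M'|^{-(2N-2)}\omega$.
Condition (\ref{weight}) is preserved, since $(1+|Mz|^2)/|M'(z)|$ is bounded by
a multiple of $1+|z|^2$. Now Theorem \ref{main} applies.

\medskip\noindent
{\it Necessity.} Let $\mathbb{H}$ be the open upper half-plane. Let $A$ be the
set of points of $\mathbb{H}$ all of whose neighbourhoods meet $D$ in positive
area, and let $B$ be defined likewise for the complement of $D$. The sets $A$
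and $B$ are closed in $\mathbb{H}$ and cover it. We first show that for distinct
points $z_1,z_3\in A$ and $z_2,z_4\in B$, with $s_{ij}=s(z_i,z_j)$,
\be
s_{13}s_{24}\ \leq\ s_{12}s_{34}+s_{14}s_{23}\ .
\label{ptolemy}
\ee

Pick $N-2$ further distinct points of $\mathbb{H}$, and assign each of them to
one of the sets $A,B$ that contains it. Give all $N+2$ points positive masses.
Spread each mass uniformly over the part of a small disc around its point that
lies in $D$ (for $A$) or outside $D$ (for $B$). Adding the mirror image in the
real axis defines a measure $\omega$ as in eq. (\ref{weight}). Let the discs
shrink, and then let the masses of the additional points tend to infinity. With
$y=1-\xi$, the generating function tends to a positive multiple of a power of
$y$ times
\be
m_1m_3s_{13}^2\,y^2+\big(m_1m_2s_{12}^2+m_3m_4s_{34}^2
+m_1m_4s_{14}^2+m_2m_3s_{23}^2\big)\,y+m_2m_4s_{24}^2\ .
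\label{quadratic}
\ee
Here $m_i$ is the mass of $z_i$ multiplied by its interaction with the
additional points, so that the $m_i>0$ are arbitrary. By Hurwitz's theorem the
quadratic (\ref{quadratic}) has real zeros. Choose $m_1/m_3$ and $m_2/m_4$ so
that the first two terms in the bracket are equal, and also the last two. The
bracket then equals $2\sqrt{m_1m_2m_3m_4}\,(s_{12}s_{34}+s_{14}s_{23})$, and the
non-negativity of the discriminant is eq. (\ref{ptolemy}).

Let $d$ be the hyperbolic distance on $\mathbb{H}$. Then
$s(z,u)=2\operatorname{Im}z\operatorname{Im}u\,\sinh d(z,u)$, so in eq.
(\ref{ptolemy}) we may replace $s_{ij}$ by $S_{ij}=\sinh d(z_i,z_j)$. We also
write $C_{ij}=\cosh d(z_i,z_j)$.

Suppose that $z_1,z_2,z_3\in A\cap B$ do not lie on a geodesic. Eq.
(\ref{ptolemy}) is symmetric in the two pairs, so it holds for every further
point $z_4$, whether this lies in $A$ or in $B$. Thus the function
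$F(z_4)=S_{13}S_{24}-S_{12}S_{34}$ is bounded above by $S_{23}\sinh d(z_1,z_4)$.
It is smooth near $z_1$ and vanishes there, so its hyperbolic gradient satisfies
$|\nabla F(z_1)|\leq S_{23}$. On the other hand, let $\alpha\in(0,\pi)$ be the
angle of the triangle at $z_1$. The law of cosines
$C_{23}=C_{12}C_{13}-S_{12}S_{13}\cos\alpha$ gives
\begin{align}
|\nabla F(z_1)|^2&=S_{13}^2C_{12}^2+S_{12}^2C_{13}^2
-2S_{12}S_{13}C_{12}C_{13}\cos\alpha\nonumber\\
&=S_{23}^2+S_{12}^2S_{13}^2\sin^2\alpha\ >\ S_{23}^2\ ,
\end{align}
a contradiction.

Hence $A\cap B$ is contained in a single geodesic, that is, in a semicircle with
real centre or a vertical half-line. Each of the two sides of this geodesic is
connected, and $A$ and $B$ divide it into disjoint relatively closed parts. Each
side therefore misses $A$ or misses $B$, so that $D$ has zero or full measure on
it. This leaves exactly the sets in the list. \qed

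\section{From $\beta=2$ to $\beta=4$ in the chiral ensembles}\label{chiral}

We now take the weight (\ref{wch}) with $0<\tau<1$, and discs around the origin.

\subsection{Statement of results}

For $k\geq0$ let $\varrho_k$ be a positive random variable with distribution
function
\be
\gamma_k(r)=\frac{4}{k!\,(k+2\nu)!}\int_0^r\varrho^{2k+2\nu+1}K_{2\nu}(2\varrho)\,d\varrho\ .
\label{gamma}
\ee
The $\gamma_k(r)$ are the $\beta=2$ Fredholm eigenvalues at $\tau=0$. They were
evaluated in \cite{APS} in terms of Bessel functions of $x=2r$. They decrease
with $k$, because the ratio of two successive densities is increasing in
$\varrho$.

We introduce two probability laws on increasing sequences of integers. With
\be
I_2(d)=d^2\ ,\qquad I_4(d)=d^2(d^2-1)\ ,
\ee
they are
\begin{align}
\pi_2(k_1,\ldots,k_{2N})&\propto\prod_{i<j}I_2(k_j-k_i)
\prod_{i=1}^{2N}\frac{(k_i+2\nu)!}{k_i!}\,\tau^{2k_i}\ ,&&k_1\geq0\ ,
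\label{pi2}\\
\pi_4(k_1,\ldots,k_{N})&\propto\prod_{i<j}I_4(k_j-k_i)
\prod_{i=1}^{N}\frac{(k_i+2\nu)!}{(k_i-1)!}\,\tau^{2k_i}\ ,&&k_1\geq1\ .
\label{pi4}
\end{align}
The first is a Meixner ensemble \cite{Joh}, and the second is a discrete
symplectic ensemble in the sense of \cite{BS}. Under $\pi_4$ no two neighbouring
integers occur.

\begin{theorem}\label{mixture}
For the chiral ensembles at $\beta=2,4$ and every bounded measurable function
$g$,
\be
\Ex\prod_jg(|z_j|)=\sum_k\pi_\beta(k)\prod_i\Ex\,g(\varrho_{k_i})\ .
\ee
In particular
\be
E^{(\beta)}(r;\xi)=\sum_k\pi_\beta(k)\prod_i\big(1-\xi\gamma_{k_i}(r)\big)\ .
\label{Emix}
\ee
\end{theorem}

As $\tau\to0$ the law $\pi_2$ concentrates on $(0,1,\ldots,2N-1)$ and $\pi_4$ on
$(1,3,\ldots,2N-1)$, and we recover eq. (\ref{skip}). For $\tau>0$ that equation
fails already at $N=1$. Indeed, as $r\to0$ we have $\gamma_{k+1}/\gamma_k\to0$,
and eq. (\ref{Emix}) gives
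\be
\lim_{r\to0}\frac{\la_0^{(4)}(r)}{\la_1^{(2)}(r)}
=\frac{\pi_4(k_1=1)}{\pi_2(k_2=1\,|\,k_1=0)}=\frac{1+(2\nu+1)\tau^2}{1-\tau^2}\ .
\ee
What remains true is the following.

\begin{theorem}\label{compare}
Let $N\geq1$, $\nu\in\{0,1,2,\ldots\}$, $0<\tau<1$ and $r>0$, and consider the
two chiral ensembles with weight (\ref{wch}).

i) The count $X^{(2)}$ in $|z|<r$ and two independent copies
$X^{(4)},\widetilde X^{(4)}$ of the $\beta=4$ count can be defined on one
probability space so that
\be
-\nu-1\ \leq\ X^{(2)}-X^{(4)}-\widetilde X^{(4)}\ \leq\ \nu+3\ .
\label{coupling}
\ee

ii) For every real $\xi\leq1$,
\be
\left|\log E^{(4)}(r;\xi)-\sum_{j=0}^{N-1}\log\big(1-\xi\la_{2j+1}^{(2)}(r)\big)\right|
\ \leq\ \frac{\nu+4}{2}\,\big|\log\big(1-\xi\gamma_0(r)\big)\big|\ .
\label{skipbound}
\ee
\end{theorem}

For $\xi<1$ the right-hand side of eq. (\ref{skipbound}) is at most
$\frac12(\nu+4)|\log(1-\xi)|$, whatever $N$, $r$ and $\tau$ are. At $\xi=1$ it
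is at most $\frac12(\nu+4)x$ with $x=2r$, because
$1-\gamma_0(r)=x^{2\nu+1}K_{2\nu+1}(x)/(4^\nu(2\nu)!)\geq e^{-x}$. This is the
order of the third, linear term in the large gap expansions of \cite{APS}.

For a fixed radius in the original variable $\tilde z$ the bound at $\xi=1$
deteriorates as $\mu\to0$. The following consequences of eq. (\ref{coupling}) do
not:
\be
E_0^{(4)}(r)^2\leq\sum_{k\leq\nu+3}E_k^{(2)}(r)\ ,\qquad
E_0^{(2)}(r)\leq\sum_{k+l\leq\nu+1}E_k^{(4)}(r)E_l^{(4)}(r)\ .
\ee
Eq. (\ref{coupling}) also shows that the variances obey
$|\sqrt{2v^{(4)}}-\sqrt{v^{(2)}}|\leq\nu+2$. For fixed $\nu$ the variance in
Corollary \ref{clt} therefore diverges exactly when the variance at $\beta=2$
does.

\subsection{Proof of Theorem \ref{mixture}}

We absorb the factor that breaks rotational invariance into the polynomials. For
a real polynomial $f$ write
\be
f(z)\,e^{\tau z}=\sum_{k\geq0}\frac{\tau^k}{k!}\,\hat f(k)\,z^k\ .
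\ee
For $f=z^j$ we have $\hat f(k)=\tau^{-j}k(k-1)\cdots(k-j+1)$, which is a
polynomial in $k$ of degree $j$. Put $g_k=\Ex\,g(\varrho_k)$. By eq.
(\ref{gamma}),
\be
\int z^k\bar z^l\,g(|z|)\,|z|^{2\nu}K_{2\nu}(2|z|)\,d^2z
=\frac\pi2\,k!\,(k+2\nu)!\,g_k\,\delta_{kl}\ .
\ee
We integrate first over the angle and then over the radius. The resulting series
converge absolutely for $\tau<1$, and we obtain
\begin{align}
\int f(z)h(\bar z)\,g(|z|)\,w_{ch}(z)\,d^2z
&=\frac\pi2\sum_{k\geq0}\frac{(k+2\nu)!}{k!}\,\tau^{2k}g_k\,\hat f(k)\hat h(k)\ ,
\label{sym}\\
\langle f,h\rangle_{g\omega}
&=\pi\sum_{k\geq1}\frac{(k+2\nu)!}{(k-1)!}\,\tau^{2k-1}g_k
\big(\hat f(k-1)\hat h(k)-\hat f(k)\hat h(k-1)\big)\ .
\label{asym}
\end{align}
In the second line we used $|z-\bar z|^2=-(z-\bar z)^2$.

At $\beta=2$, Andr\'eief's identity expresses $\Ex\prod_jg(|z_j|)$ as a constant
times the determinant of the form (\ref{sym}) on $1,z,\ldots,z^{2N-1}$. The same
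identity, applied to the sum over $k$, turns this determinant into a constant
times $\sum_k\pi_2(k)\prod_ig_{k_i}$.

At $\beta=4$, eq. (\ref{ZPf}) expresses the average as a constant times the
Pfaffian of the form (\ref{asym}). We apply eq. (\ref{deBruijn}) to the sum over
$k$. The determinant that appears is a constant times the Vandermonde
determinant of $k_1-1,k_1,\ldots,k_N-1,k_N$, which equals
$\prod_{i<j}I_4(k_j-k_i)$. We thus obtain a constant times
$\sum_k\pi_4(k)\prod_ig_{k_i}$.

In both cases the constant is independent of $g$, and $g=1$ shows that it equals
1. Eq. (\ref{Emix}) is the case $g=1-\xi\one_{[0,r)}$. \qed

\subsection{Proof of Theorem \ref{compare}}

Fix a non-increasing sequence $p_0,p_1,\ldots$ in $[0,1]$. Given a list of
integers $k=(k_i)$, let $Y(k)$ be a sum of independent Bernoulli variables with
parameters $p_{k_i}$. It decreases stochastically when any $k_i$ is increased.
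We denote stochastic order by $\preceq$.

Let $Y_\beta$ be the variable $Y(k)$ with $k$ drawn from $\pi_\beta$. Let
$\pi_\beta^0$ be the reference laws obtained by deleting the ratios of
factorials from eqs. (\ref{pi2}) and (\ref{pi4}), while keeping the conditions
on $k_1$. Define $Y_\beta^0$ accordingly, and mark independent copies by a
tilde. We show in Appendix \ref{AppA} that
\be
Y_2^0-1\ \preceq\ Y_4^0+\widetilde Y_4^0\ \preceq\ Y_2^0+1\ ,
\label{base}
\ee
and in Appendix \ref{AppB} that
\be
Y_\beta^0-m_\beta\ \preceq\ Y_\beta\ \preceq\ Y_\beta^0\ ,\qquad
m_2=\nu\ ,\quad m_4=\lfloor\nu/2\rfloor+1\ .
\label{change}
\ee
Stochastic order is preserved under independent sums. Hence
\be
Y_4+\widetilde Y_4\ \preceq\ Y_2^0+1\ \preceq\ Y_2+\nu+1\ ,\qquad
Y_2\ \preceq\ Y_4^0+\widetilde Y_4^0+1\ \preceq\ Y_4+\widetilde Y_4+\nu+3\ .
\ee
Realise $Y_2$ and $Y_4+\widetilde Y_4$ by evaluating their quantile functions at
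the same uniform variable, and then draw the two summands conditionally on their
sum. Both inequalities now hold simultaneously and almost surely:
\be
-\nu-1\ \leq\ Y_2-Y_4-\widetilde Y_4\ \leq\ \nu+3\ .
\label{Ycoupling}
\ee
For $p_k=\gamma_k(r)$ the variable $Y_\beta$ has the law of $X^{(\beta)}$, by
eq. (\ref{Emix}). This proves {\it i)}.

For {\it ii)} we choose $p_k=\gamma_k(r)/\gamma_0(r)$ instead, and put
$y=1-\xi\gamma_0(r)>0$. Eq. (\ref{Emix}) becomes
$E^{(\beta)}(r;\xi)=\Ex\,y^{Y_\beta}$, so eq. (\ref{Ycoupling}) yields
\be
\big|\log E^{(2)}(r;\xi)-2\log E^{(4)}(r;\xi)\big|\leq(\nu+3)\,|\log y|\ .
\label{square}
\ee
The $\la_j^{(2)}$ are the eigenvalues of the form (\ref{sym}) with
$g_k=\gamma_k(r)$, relative to the same form with $g_k=1$. They therefore lie in
$[0,\gamma_0(r)]$. The numbers $\ell_j=\log(1-\xi\la_j^{(2)})$ thus have a
common sign, and $|\log y|\geq|\ell_0|\geq|\ell_1|\geq\cdots$. Consequently
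\be
\Big|\log E^{(2)}(r;\xi)-2\sum_{j=0}^{N-1}\ell_{2j+1}\Big|
=\sum_{j=0}^{N-1}\big(|\ell_{2j}|-|\ell_{2j+1}|\big)\leq|\log y|\ .
\ee
Together with eq. (\ref{square}) this is eq. (\ref{skipbound}). \qed

\section{Conclusions}\label{conc}

We have shown that the $\beta=4$ Fredholm eigenvalues of a disc centred on the
real axis are probabilities, for all weights with the moments (\ref{weight}).
The gap probabilities of such a disc therefore have the same structure as at
$\beta=2$. The role of self-adjointness is taken by the identity (\ref{key}),
which is specific to circles and lines orthogonal to the real axis. Theorem
\ref{converse} shows that this restriction cannot be removed.

For the Gaussian chiral ensembles we have also related the two symmetry classes
over the whole range between maximal non-Hermiticity and the Hermitian limit. We
do not expect the constants in Theorem \ref{compare} to be optimal, and we do
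not know whether they need to grow with $\nu$. It is also open whether the
individual eigenvalues satisfy
$\la_{2j+2}^{(2)}\leq\la_j^{(4)}\leq\la_{2j}^{(2)}$, and whether Theorem
\ref{compare} has an analogue for the elliptic Ginibre ensembles. Real
asymmetric matrices ($\beta=1$), whose disc counts are studied in
\cite{ABES,BL}, are not covered by our argument.

\appendix

\section{Superposition and decimation on the lattice}\label{AppA}

Here we prove eq. (\ref{base}). The argument is a lattice version of the
relations of Dyson, Gunson and Mehta between the three classical ensembles
\cite{Dyson,Gunson,MD}. Such relations were developed systematically by
Forrester and Rains \cite{FR}, also for geometric weights. We derive the form
that we need.

Let $n=2N$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Let $0\leq x_1<\cdots<x_n$ be
random integers with law proportional to
\be
\Delta(x)\,\tau^{x_1+\cdots+x_n}=\det[\varphi(x_i)]_{i=1}^n\ ,\qquad
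\varphi(x)=\tau^x\,(1,x,\ldots,x^{n-1})\ .
\ee
Put $\Phi(x)=\sum_{y\geq x}\varphi(y)$ and $\Psi(x)=\Phi(x)-\frac12\varphi(x)$.
In each of these two row vectors the entry with index $j=0,\ldots,n-1$ is
$\tau^x$ times a polynomial of degree exactly $j$. So $\det[\Phi(x_i)]$ and
$\det[\Psi(x_i)]$ are non-zero constant multiples of $\det[\varphi(x_i)]$.

\subsection{Decimation}

Fix $x_1,x_3,\ldots$ and sum over $x_2,x_4,\ldots$. Rows $2i-1$ and $2i$ of the
determinant become
\be
\Phi(x_{2i-1})-\Phi(x_{2i-1}+1)\qquad\mbox{and}\qquad
\Phi(x_{2i-1}+1)-\Phi(x_{2i+1})\ ,
\ee
where $\Phi(x_{n+1})$ is read as 0. Adding to each row all later rows replaces
them by $\Phi(x_{2i-1})$ and $\Phi(x_{2i-1}+1)$. Hence the integers
$k_i=x_{2i-1}+1$ have the law $\pi_4^0$. Note that $x_{2i-1}<k_i\leq x_{2i}$.

\subsection{Superposition}

For $y_1\leq\cdots\leq y_{2n}$, Gunson's identity states that
\be
\sum_{|J|=n}\Delta(y_J)\Delta(y_{J^c})
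=2^n\,\Delta(y_1,y_3,\ldots)\,\Delta(y_2,y_4,\ldots)\ .
\label{gunson}
\ee
To verify it, take the $2n\times2n$ determinant with rows
$(e(y_i),(-1)^ie(y_i))$, where $e(y)=(1,y,\ldots,y^{n-1})$. Up to a sign,
Laplace expansion along the first $n$ columns gives the left-hand side. Adding
and subtracting the two blocks of columns gives the right-hand side.

Let $\tilde x$ be an independent copy of $x$, and let $y$ be the ordered union
of $x$ and $\tilde x$, with multiplicities. If $y$ has $c$ double points, then
every splitting of $y$ into $x$ and $\tilde x$ is counted $2^c$ times in eq.
(\ref{gunson}). The law of $y$ is therefore proportional to
\be
2^{-c}\,\det[\varphi(y_{2i-1})]_{i=1}^n\,\det[\varphi(y_{2i})]_{i=1}^n\ .
\ee
This expression vanishes, as it should, if $y$ has a triple point. Fix
$y_1<y_3<\cdots$ and sum each $y_{2i}$ over $[y_{2i-1},y_{2i+1}]$, where
$y_{2n+1}=\infty$. The factor $2^{-c}$ gives weight $\frac12$ to the endpoints,
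so the $i$-th row of the second determinant becomes
$\Psi(y_{2i-1})-\Psi(y_{2i+1})$. Adding later rows as before gives
$\det[\Psi(y_{2i-1})]$. Hence the integers $l_i=y_{2i-1}$ have the law
$\pi_2^0$.

\subsection{Comparison of the two lists}

Construct $k$ from $x$ and $\tilde k$ from $\tilde x$ by decimation, and let
$\kappa_1\leq\cdots\leq\kappa_n$ be their ordered union. Fix an integer $L$, and
let $M$ and $\widetilde M$ be the numbers of points of $x$ and $\tilde x$ in
$[0,L]$. The number of points of $k$ in $[0,L]$ is within $\frac12$ of $M/2$,
and similarly for $\tilde k$. The number of points of $l$ there is within
$\frac12$ of $(M+\widetilde M)/2$. The counting functions of $\kappa$ and $l$
thus differ by at most $\frac32$, and hence by at most 1.

It follows that $\kappa_i\leq l_{i+1}$ and $l_i\leq\kappa_{i+1}$ for all $i<n$.
Given $x$ and $\tilde x$ we therefore have $Y(l)\preceq Y(\kappa)+1$ and
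$Y(\kappa)\preceq Y(l)+1$. Averaging over $x$ and $\tilde x$ proves eq.
(\ref{base}).

\section{Changing the lattice weight}\label{AppB}

Here we prove eq. (\ref{change}). We use Holley's inequality in the following
form \cite{Holley,KR}. Suppose that two probability functions on $\mathbb{Z}^n$
satisfy $\pi(k\vee l)\,\pi'(k\wedge l)\geq\pi(k)\,\pi'(l)$ for all $k,l$, where
$\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then every
bounded, coordinatewise non-decreasing function has at least as large an average
under $\pi$ as under $\pi'$. We write $\pi'\preceq\pi$.

For a one-particle weight $v\geq0$, let $\pi[v]$ be the law on increasing
sequences proportional to $\prod_{i<j}I_\beta(k_j-k_i)\prod_iv(k_i)$. Then
\be
v(l)\,v'(k)\geq v(k)\,v'(l)\ \ \mbox{for all integers}\ k<l
\quad\Longrightarrow\quad\pi[v']\preceq\pi[v]\ .
\label{holley}
\ee
Indeed, the hypothesis is Holley's condition for the one-particle factors. For
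the interaction, consider one pair $i<j$ and two configurations of positive
probability. Passing to their maximum and minimum replaces the two differences
$k_j-k_i$ and $l_j-l_i$ by two numbers that lie between them and have the same
sum. Since $\log I_\beta(d)$ is concave for $d\geq\beta/2$, the product of the
two interaction factors does not decrease.

Let $n=2N$ for $\beta=2$ and $n=N$ for $\beta=4$. The one-particle weight of
$\pi_\beta$ is that of $\pi_\beta^0$ times a function $\phi_\beta$ with
\be
\frac{\phi_2(k+1)}{\phi_2(k)}=1+\frac{2\nu}{k+1}\ ,\qquad
\frac{\phi_4(k+1)}{\phi_4(k)}=1+\frac{2\nu+1}{k}\ .
\label{ratios}
\ee
Both functions are non-decreasing. So $\pi_\beta^0\preceq\pi_\beta$ by
(\ref{holley}), and $Y_\beta\preceq Y_\beta^0$.

For the other inequality write $m=m_\beta$. If $m=0$ the two laws coincide, and
if $m\geq n$ there is nothing to prove. Otherwise draw $k^0$ from $\pi_\beta^0$
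and condition on its first $m$ points. Draw $k$ from $\pi_\beta$ and condition
on its last $m$ points. The remaining $n-m$ points have the laws $\pi[v]$ and
$\pi[v']$ respectively, where
\begin{align}
v(l)&=\tau^{2l}\prod_{i\leq m}I_\beta(l-k_i^0)&&\mbox{for}\ l\geq k_m^0+\beta/2\ ,\\
v'(l)&=\tau^{2l}\phi_\beta(l)\prod_{i>n-m}I_\beta(k_i-l)
&&\mbox{for}\ \beta/2-1\leq l\leq k_{n-m+1}-\beta/2\ ,
\end{align}
and both weights vanish elsewhere. In view of these supports, the hypothesis of
(\ref{holley}) holds as soon as $v/v'$ is non-decreasing on their intersection,
where $l\geq1$. For $d\geq\beta/2$ we have $I_\beta(d+1)/I_\beta(d)\geq1+\beta/d$.
When $l$ is increased by 1, the product in $v$ is therefore multiplied by at
least $(1+\beta/l)^m\geq1+\beta m/l$. Since $2m_2=2\nu$ and $4m_4\geq2\nu+1$,
this is at least the ratio (\ref{ratios}) at $k=l$. The product in $v'$ is
decreasing. So $v/v'$ is non-decreasing, and $\pi[v']\preceq\pi[v]$.

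This holds for all values of the conditioned points. Hence
$(k_1,\ldots,k_{n-m})\preceq(k_{m+1}^0,\ldots,k_n^0)$, and
\be
Y_\beta^0-m\ \preceq\ Y(k_{m+1}^0,\ldots,k_n^0)\ \preceq\ Y(k_1,\ldots,k_{n-m})
\ \preceq\ Y_\beta\ .
\ee
This completes the proof of eq. (\ref{change}).

\end{document}
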